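\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\bn}{\mathbf n}
\newcommand{\bu}{\mathbf u}
\newcommand{\BJ}{\mathbf J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Generic Uniqueness and Purity of Equilibria for a Class of Time-Inconsistent Controlled Markov Chains with Concave Distribution-Dependent Costs}
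\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study closed-loop equilibria of a finite-state, continuous-time controlled Markov chain whose cost depends on the evaluation time and, concavely, on the conditional distribution of the chain. The action space is compact, the action cost is separable, and nothing is assumed about the minimizers of the Hamiltonian. The costs are polynomial in the distribution, with finite-rank dependence on the evaluation time, apart from a smooth terminal function of finitely many moments. Mean-variance costs under a finite mixture of exponential discounts are an example. We prove that, on every finite horizon and for Lebesgue-almost every terminal cost in this family, an equilibrium exists, is unique and is pure. Approximate equilibria converge to it in measure, with a rate. Concavity cannot be dropped. For running costs linear in the distribution, existence, uniqueness and purity extend to every smooth discount function, after a random perturbation of the terminal cost of any prescribed finite smoothness. In the finite-rank setting we also treat $N$-player games with additive rates, and we obtain pure equilibria of mean-field games in which the preferences have a density.
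\end{abstract}

\paragraph{Keywords} time-inconsistent, distribution-dependent, Markov chain, pure equilibrium, generic uniqueness.

\section{Introduction}

A control problem with non-exponential discounting, or with a cost such as a variance that is nonlinear in the distribution of the state, does not obey Bellman's principle. Following Strotz \cite{Strotz}, one looks for a strategy from which no future self wishes to deviate. In continuous time this leads to the equilibria of Ekeland and Lazrak \cite{EL}, to the equilibrium Hamilton-Jacobi (HJ) equation of Yong \cite{Yong}, and to the extended system of Bj\"ork, Khapko and Murgoci \cite{BKM}. Mei and Yin \cite{MY} developed the theory for finite-state chains with distribution-dependent costs. As in \cite{Yong}, their existence and uniqueness results require the Hamiltonian to have a unique minimizer with Lipschitz dependence on the value function. This excludes genuine choices among finitely many actions, bang-bang problems and many nonconvex action costs. Their main theorem also needs a smallness condition on the horizon.

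Much less is known without a regular minimizer. The obstacle is that one self may be indifferent between two actions while earlier selves are not, so the way ties are broken affects all earlier decisions. Compactness methods give equilibria that may be randomized, and do not give uniqueness; see \cite{HZ,BHWZ} for Markov chains and \cite{BWYZ,WZ} for mean-field games. For degenerate diffusions, L\"u, Ma and Wang \cite{LMW} show that existence and uniqueness for all data hold only under multiplicative discounting. They obtain uniqueness under a Lipschitz minimizer or an Osgood-type condition. The lack of uniqueness also limits approximation theory. Dong, Wang and Zhou \cite{DWZ} bound the incentive to deviate from a discretized equilibrium, but not its distance to an exact one, and the rates of Desmettre \cite{Des} hold near a given smooth equilibrium. In a finite game of perfect information, generic payoffs leave no ties, and backward induction gives one pure equilibrium. It is natural to ask whether this survives in continuous time, where a tie occurs at every switch of action and ties may accumulate.

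In this paper we answer the question for a class of costs of the form introduced in \cite{MY}. We evaluate the cost at the conditional distribution, as in \cite{BKM}. Our main result, Theorem \ref{main}, concerns concave costs that are polynomial in the distribution and of finite rank in the evaluation time, plus a smooth concave terminal function of moments. For almost every terminal cost in this finite-dimensional family, there is exactly one equilibrium, it is pure, and it is quantitatively stable in measure. The compact action space and the finite horizon are arbitrary. Theorem \ref{general} proves existence, uniqueness and purity for any smooth discount, such as the hyperbolic one, when the running cost is linear in the distribution and the terminal cost is randomly perturbed. Theorem \ref{converse} shows that concavity is the exact condition on the moment function: for every smooth nonconcave one, some two-state chain has no pure equilibrium for an open set of terminal costs. Two consequences for games are given in Section \ref{sec:game}.

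The reason behind these results is a Liouville-type identity, \eqref{liouville} below. The equilibrium HJ equation is a differential equation with a discontinuous right-hand side. Each self minimizes its own cost, and this cancels the discontinuity in the \emph{divergence}, except for one term that has the opposite sign to the Hessian of the cost in the distribution. For concave costs, backward induction therefore cannot compress a set of terminal costs of positive volume onto the set of ties.

To pass from this to uniqueness we use ideas from the theory of rough flows. The results of DiPerna and Lions \cite{DL} and Ambrosio \cite{Amb}, and the extensions in \cite{BB,ABRV}, concern uniqueness among flows that do not concentrate mass. That does not in general exclude other trajectories \cite{BCD}, and here every trajectory is an equilibrium. Uniqueness of all trajectories from almost every point is known for $W^{1,p}$ fields with $p$ above the dimension \cite{CC} and for expansive one-sided Lipschitz fields \cite{LS}. Our field is of neither kind, and we also need error bounds, so we prove a stability estimate directly. Its anisotropic scaling and its use of Alberti's theorem \cite{Alb} come from Bouchut \cite{Bou} and Ambrosio \cite{Amb}.

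The rest of the paper is organized as follows. Section \ref{sec:pre} describes the chain and proves the stability estimate. Section \ref{sec:control} defines equilibria and proves the main results. Section \ref{sec:game} deals with games, and Section \ref{sec:end} contains some concluding remarks.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $M=\{1,\dots,m\}$ with $m\ge2$, and fix any $T>0$. The set $\cP$ of probability measures on $M$ consists of row vectors, and functions on $M$ are column vectors. We write $\partial_{ij}$ for the derivative on $\cP$ in the direction $\delta_j-\delta_i$. Lebesgue measure is denoted by $|\cdot|$ and the subdifferential of a convex function $\Phi$ by $\partial\Phi$. When a unit vector $\bn$ is given, $z^\perp=z-(\bn\cdot z)\bn$.

\subsection{Controlled Markov Chain}
The chain jumps from $i$ to $j$ at rate $q^v_t(i,j)$ under the action $v\in U$, and this action costs $\Psi_t(i,v)$.

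\medskip\noindent{\bf Assumption (A)} The space $U$ is compact and metric. The functions $q$ and $\Psi$ are bounded, Borel in $t$ and continuous in $v$. Moreover $q_t^v(i,j)\ge0$ for $j\ne i$ and $\sum_jq_t^v(i,j)=0$.
\medskip

A \emph{strategy} is a Borel map $\pi$ from $[0,T]\times M$ to the probability measures on $U$. Averaging $q_t^v(i,\cdot)$ and $\Psi_t(i,v)$ against $\pi_t(i)$ gives a generator $Q_t^\pi$ and a vector $\Psi_t^\pi$. The transition matrices solve
\begin{equation}\label{dynamic}
\partial_sP^\pi_{t,s}=P^\pi_{t,s}Q^\pi_s,\qquad -\partial_tP^\pi_{t,s}=Q_t^\pi P^\pi_{t,s},\qquad P^\pi_{t,t}=I.
\end{equation}
Actions with the same rates and the same cost cannot be distinguished. Accordingly, \emph{uniqueness} means uniqueness of $(Q^\pi_t,\Psi^\pi_t)$ for a.e.\ $t$. We call $\pi$ \emph{pure} if, for a.e.\ $t$ and every $i$, the pair $(q_t^v(i,\cdot),\Psi_t(i,v))$ is constant for $\pi_t(i)$-a.e.\ $v$.

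\subsection{A Stability Estimate}
Let $l$ range over a finite set, and consider the differential inclusion in $\R^n$
\begin{equation}\label{incl}
\dot x=b(t,x)+\sum_lB_l(t,x)\alpha_l,\qquad \alpha_l\in\partial\Phi_l\big(t,p_l(t,x)\big).
\end{equation}
Let $\Phi_l^\e(t,\cdot)$ be the convolution of $\Phi_l(t,\cdot)$ with a standard mollifier of radius $\e$. Taking $\alpha_l=\nabla\Phi^\e_l(t,p_l(t,x))$ in \eqref{incl} gives a vector field $b^\e$. Denote its trajectory from $x$ by $X^\e(t,x)$ and the corresponding $\alpha=(\alpha_l)$ by $\alpha^\e(t,x)$.

\medskip\noindent{\bf Assumption (H)}
\begin{itemize}
\item[(H1)] All maps are Borel. Each $\Phi_l(t,\cdot)$ is convex and Lipschitz, uniformly in $t$. On bounded sets and uniformly in $t$, the maps $b,B_l$ are bounded and Lipschitz in $x$, and $p_l(t,\cdot)$ is bounded in $C^2$.
\item[(H2)] There are bounded matrices $E_l(t)$ with $p_l(t,x+E_l(t)w)=p_l(t,x)+w$ for all $t,x,w$.
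\item[(H3)] There are compact sets $\Omega\subset\cK$ such that $X^\e(t,x)\in\cK$ for $x\in\Omega$, $t\le T$ and $\e\le1$. On $[0,T]\times\cK$ we have $w\cdot Dp_l\,B_l\,w\ge0$ for all $w$ and $l$.
\end{itemize}

For $\e\ge0$, an \emph{$\e$-pair} consists of an absolutely continuous curve $\gamma$ and a measurable $\alpha$ such that, for a.e.\ $t$, each $\alpha_l(t)$ is a convex combination of subgradients of $\Phi_l(t,\cdot)$ at points within $\e$ of $p_l(t,\gamma(t))$. Its \emph{residual} is
$$e=\dot\gamma-b(t,\gamma)-\sum_lB_l(t,\gamma)\alpha_l.$$
It is an \emph{$\e$-solution} if $\int_0^T|e|dt\le\e$. Thus the solutions of \eqref{incl} are the $0$-solutions, and $(X^\e,\alpha^\e)$ is an $\e$-solution. For two pairs put
$$d_t(\gamma,\gamma')=\sup_{s\le t}|\gamma(s)-\gamma'(s)|+\int_0^t|\alpha-\alpha'|ds.$$

We need two known facts about convex functions.

\begin{lemma}\label{convex}
Let $S$ be convex on an open ball of $\R^n$.

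{\rm(a)} The singular part of the measure $D^2S$ is $\bu\otimes\bu\,(\Delta S)^s$ for a Borel field of unit vectors $\bu$.

{\rm(b)} Let $\cE$ be the closed centered ellipsoid with semi-axis $R$ along $\bn$ and semi-axes $AR$ orthogonal to $\bn$. If $y+3\cE$ lies in the ball, then any subgradients $\zeta,\zeta'$ at points of $y+\cE$ satisfy
$$|\bn\cdot(\zeta-\zeta')|+A|(\zeta-\zeta')^\perp|\le \frac{C_nR}{|\cE|}\Big[\partial^2_{\bn\bn}S+A^2(\Delta S-\partial^2_{\bn\bn}S)\Big](y+3\cE).$$
\end{lemma}

\begin{proof}
Alberti's theorem \cite{Alb} states that the singular part of the derivative of a $BV$ map has a density of rank one with respect to its total variation. Applied to $\nabla S$, with $D^2S\ge0$, it gives (a).

A linear change of variables reduces (b) to $R=A=1$ and $y=0$. Two applications of the Poincar\'e inequality give an affine function $S_0$ with $\int_{3\cE}|S-S_0|\le C_n\Delta S(3\cE)$. The subgradients of the convex function $S-S_0$ on $\cE$ are bounded by $C_n\int_{3\cE}|S-S_0|$; see \cite[Section 6.3]{EG}.
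\end{proof}

\begin{proposition}\label{stab}
Under Assumption {\rm(H)} the following statements hold.

{\rm(i)} For every $\eta>0$ there are $C_\eta,\e_\eta>0$ with this property. For each $\e\in(0,\e_\eta]$ and all $x\in\Omega$ outside a set of measure at most $\eta$, every $\e$-solution starting at $x$ satisfies $d_T(\gamma,X^\e(\cdot,x))\le C_\eta\e$.

{\rm(ii)} For a.e.\ $x\in\Omega$ there is exactly one solution $(X^*,\alpha^*)$ starting at $x$. For a.e.\ $t$, each $\Phi_l(t,\cdot)$ is differentiable at $p_l(t,X^*(t))$, and $\alpha^\e(t)\to\alpha^*(t)$. Also $X^\e\to X^*$ uniformly.

{\rm(iii)} For a.e.\ $x\in\Omega$, this solution is the only $0$-pair starting at $x$ whose residual satisfies $|e(t)|\le\kappa\, d_t(\gamma,X^*)$ for some constant $\kappa$.
\end{proposition}

\begin{proof}
Constants $C$, and those implied by $O(\cdot)$, depend only on the data in (H). We shall choose, in this order, large numbers $C_1$, $L$ and $A$, a small $\delta\le1/A$ with $T/\delta$ an integer, and finally $\e_\eta$.

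\smallskip\emph{Step 1. Volume bounds.}
Let $\mathbb B$ be a ball containing the unit neighborhood of $\cK$. By (H1), if $c_0$ is large then
$$S_l(t,x)=\Phi_l(t,p_l(t,x))+c_0|x|^2/2$$
is convex and uniformly Lipschitz on the doubled ball, with
\begin{equation}\label{subgrad}
Dp_l(t,x)^\top\beta+c_0x\in\partial S_l(t,x)\qquad\text{for }\beta\in\partial\Phi_l(t,p_l(t,x)).
\end{equation}
The same holds for the function $S_l^\e$ built from $\Phi^\e_l$. The Laplacians of all these functions therefore have mass at most $C$ on $\mathbb B$. By (H2) we have $Dp_lE_l=I$, so that $(\Delta\Phi_l^\e)(t,p_l)\le C\Delta S_l^\e$. Now
$$\dv b^\e=\sum_l\tr\big(D^2\Phi_l^\e\,Dp_l\,B_l\big)+O(1),$$
which is at least $-C$ on $\cK$ by (H3). Using Liouville's formula for the Lipschitz field $b^\e$, we obtain
\begin{equation}\label{volume}
\int_{\mathbb B}|\dv b^\e(t,y)|dy\le C,\qquad \int_\Omega u(X^\e(t,x))dx\le C\int u(y)dy\quad(u\ge0).
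\end{equation}

\smallskip\emph{Step 2. Choice of directions.}
Put $t_j=j\delta$ and $I_j=[t_j,t_{j+1}]$. Partition $\R^n$ into cubes of side $\delta$ and keep the cubes $\Box$ that meet $\cK$. Let $\Box^*$ be the concentric cube of side $C\delta$. Here $C$ is so large that $\Box^*$ contains the $\delta$-neighborhood of every trajectory of $b^\e$ of duration $\delta$ that starts within $\delta$ of $\Box$. For small $\delta$ these cubes lie in $\mathbb B$, and their overlap is bounded by $C$.

Let $S=\sum_lS_l$. We claim that, given $A$, for all small $\delta$ there are unit vectors $\bn=\bn_{j,\Box}$ and measures $\lambda_t$ such that $\int_0^T\lambda_t(\mathbb B)dt\le C$ and
\begin{equation}\label{direction}
\Delta S+A^2(\Delta S-\partial^2_{\bn\bn}S)\le\lambda_t+\delta^{-1}dx\quad\text{on }\Box^*,\text{ for a.e. }t\in I_j.
\end{equation}
Write $\Delta S(t,\cdot)=w_t\,dx+\mu_t$ with $\mu_t$ singular, and take $\bu$ from Lemma \ref{convex}(a). Both $w$ and $\bu$ can be chosen Borel in $(t,x)$, by decomposing the space-time measure $D^2S(t,\cdot)dt$. Choose a number $c$ and a uniformly continuous field $\hat\bu$ with
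$$\int_0^T\!\!\int_{\mathbb B}(w_t-c)^+dx\,dt+\int_0^T\!\!\int_{\mathbb B}|\bu-\hat\bu|^2d\mu_t\,dt\le A^{-2}.$$
Take $\delta$ so small that $A^2c\le\delta^{-1}$ and $\hat\bu$ oscillates by at most $1/A$ on each $I_j\times\Box^*$. Let $\bn$ be a unit vector nearest to one value of $\hat\bu$ on this set. On the same set,
$$1-(\bn\cdot\bu)^2\le|\bn-\bu|^2\le8|\bu-\hat\bu|^2+8A^{-2}.$$
Hence the claim holds with
$$\lambda_t=\Delta S+A^2(w_t-c)^+dx+8(A^2|\bu-\hat\bu|^2+1)\mu_t.$$

\smallskip\emph{Step 3. The exceptional set.}
On $I_j$ we use the three scales
$$r=r_j=A\e(4C_1L^2)^j,\qquad R=Lr,\qquad W=C_1L^2r.$$
Thus $r_{j+1}=4W$ and $\e\le r/A$. For $x\in\Omega$ write $X=X^\e(\cdot,x)$, and let $\bn=\bn_{j,\Box}$, where $X(t_j)\in\Box$. Let $\cE$ be the ellipsoid with semi-axis $5R$ along $\bn$ and $5AR$ orthogonal to it, and let
$$\cB=\{z:|\bn\cdot z|\le3r,\ |z^\perp|\le3W\}.$$
We take $\e_\eta$ so small that $3\cE$ and $\cB$ lie in the ball of radius $\delta$ for every $j$. Let $Y_t$ be the flow of $b^\e$ from time $t_j$, and define
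$$V_j(x)=\int_{I_j}\Big[\frac{\lambda_t(X(t)+3\cE)}{|\cE|}+\frac1{|\cB|}\int_{Y_t(X(t_j)+\cB)}|\dv b^\e(t,y)|dy\Big]dt.$$
By the second bound in \eqref{volume} and Fubini's theorem,
$$\int_{\{x\in\Omega:\,X(t_j)\in\Box\}}V_j\,dx\le C\int_{I_j}\Big[\lambda_t(\Box^*)+\int_{\Box^*}|\dv b^\e|dy\Big]dt.$$
Summing gives $\int_\Omega\sum_jV_j\,dx\le C$. Call $x$ \emph{good} if $V_j(x)\le\sqrt L$ for all $j$. Choose $L$ so large that the remaining points have measure at most $\eta$ and
\begin{equation}\label{Lchoice}
1+\sqrt L<L/(2\cdot3^n).
\end{equation}
In Steps 4--6 we fix a good $x$ and an index $j$.

\smallskip\emph{Step 4. Comparison of two pairs.}
The \emph{tube} is the set of points $X(t)+z$ with $|\bn\cdot z|\le2R$ and $|z|\le4W$. Consider two $\e$-pairs that stay in the tube on $[t',t'']\subset I_j$, and whose residuals $e,e'$ have $L^1$ norms at most $W/A$ there. We claim that $z=\gamma-\gamma'$ satisfies
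\begin{align}
|z(t'')-z(t')|+\int_{t'}^{t''}|\alpha-\alpha'|dt&\le W,\label{coarse}\\
|\bn\cdot z(t')|&\le|\bn\cdot z(t'')|+r/2.\label{back}
\end{align}

Put
$$\omega(t)=R\Big(\frac{\lambda_t(X(t)+3\cE)}{|\cE|}+\frac1\delta\Big),\qquad\text{so that}\quad\int_{I_j}\omega\,dt\le2LR=\frac{2W}{C_1}.$$
By (H2), $\alpha_l$ is a convex combination of vectors $\beta\in\partial\Phi_l(t,p_l(t,y))$ with $|y-\gamma(t)|\le C\e$. Use $\beta',y'$ in the same way for the second pair. For large $A$, all these points $y,y'$ lie in $X(t)+\cE$ and within $5W$ of $X(t)$.

In the rest of this step $Dp_l$ and $B_l$ are evaluated at $(t,X(t))$. By \eqref{subgrad}, the vector $Dp_l^\top(\beta-\beta')$ is within $CW$ of a difference of subgradients of $S_l$ at $y$ and $y'$. Set $\xi_l=Dp_l^\top(\alpha_l-\alpha'_l)$. Lemma \ref{convex}(b), inequality \eqref{direction} and $0\le D^2S_l\le D^2S$ give
\begin{equation}\label{osc}
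|\beta-\beta'|+|\alpha_l-\alpha_l'|\le C(\omega+W),\qquad|\xi_l^\perp|\le C(\omega/A+W).
\end{equation}
Subtracting the two equations yields
\begin{equation}\label{zeq}
\dot z=\sum_lB_l(\alpha_l-\alpha'_l)+O(W+|e|+|e'|).
\end{equation}
The left side of \eqref{coarse} is therefore at most $CW(1/C_1+\delta+1/A)$. This proves \eqref{coarse} when $C_1$ and $A$ are large.

Monotonicity of the subdifferential gives $(\beta-\beta')\cdot(p_l(t,y)-p_l(t,y'))\ge0$. Also $p_l(t,y)-p_l(t,y')=Dp_l\,z+O(\e+W^2)$. Averaging over $\beta,\beta'$ and using \eqref{osc}, we find
\begin{equation}\label{mono}
(\bn\cdot\xi_l)(\bn\cdot z)=\xi_l\cdot z-\xi_l^\perp\cdot z\ge-C(W\omega/A+W^2).
\end{equation}
Let $v_l=B_l(\alpha_l-\alpha_l')$. Then $|v_l|\le C|\xi_l|$ by (H2), and $\xi_l\cdot v_l\ge0$ by (H3). It follows that
\begin{equation}\label{sign}
\bn\cdot v_l=\sigma_l\,\bn\cdot\xi_l+O(|\xi_l^\perp|)\qquad\text{for some }\sigma_l\in[0,C].
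\end{equation}
Indeed, if $|\bn\cdot\xi_l|\le|\xi_l^\perp|$ we take $\sigma_l=0$. Otherwise $(\bn\cdot\xi_l)(\bn\cdot v_l)\ge-C|\xi_l^\perp||\bn\cdot\xi_l|$, and we take the positive part of $(\bn\cdot v_l)/(\bn\cdot\xi_l)$. Combining \eqref{osc}--\eqref{sign},
$$\frac d{dt}(\bn\cdot z)^2\ge-CW\big(\omega/A+W+|e|+|e'|\big).$$
The integral of the right side is at least $-CW^2/A$. Since $W/r=C_1L^2$, this is at least $-r^2/4$ for large $A$, and \eqref{back} follows.

\smallskip\emph{Step 5. Barriers.}
Let $\gamma_\theta(t)=Y_t(X(t_j)+\theta\bn)$ for $|\theta|\le2r$. We claim that these curves stay in the tube and satisfy
\begin{equation}\label{barrier}
|\bn\cdot(\gamma_\theta-X)|<R\quad\text{on }I_j.
\end{equation}
While \eqref{barrier} holds, \eqref{coarse} keeps the curves in the tube. Suppose that $t_*$ is the first time at which it fails for some $\theta$. By continuity in $\theta$, the numbers $\bn\cdot(\gamma_\theta-X)(t_*)$ cover $[0,R]$ or $[-R,0]$.

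Take any $z$ with $\bn\cdot z$ in that interval and $|z^\perp|\le W$, and choose $\theta$ with $\bn\cdot(\gamma_\theta-X)(t_*)=\bn\cdot z$. Follow the trajectory $\gamma$ of $b^\e$ backward from $X(t_*)+z$. While it is in the tube, \eqref{back} and \eqref{coarse} give
$$|\bn\cdot(\gamma-\gamma_\theta)|\le r/2,\qquad|\gamma-X|\le3W.$$
So it never reaches the boundary of the tube, and $\gamma(t_j)\in X(t_j)+\cB$. The set of these $z$ has volume $L|\cB|/(2\cdot3^n)$, which is thus a lower bound for $|Y_{t_*}(X(t_j)+\cB)|$. Liouville's formula bounds the same volume above by $(1+V_j(x))|\cB|$. This contradicts \eqref{Lchoice}.

\smallskip\emph{Step 6. Proof of {\rm(i)}.}
For any $\e$-pair and any $t\in I_j$ we claim that
\begin{equation}\label{induct}
d_{t_j}(\gamma,X)\le r_j\ \text{ and }\ \int_{t_j}^t|e|ds\le W/A\quad\Longrightarrow\quad d_t(\gamma,X)\le r_{j+1}.
\end{equation}
At time $t_j$, the number $\bn\cdot\gamma$ lies between $\bn\cdot\gamma_{-2r}$ and $\bn\cdot\gamma_{2r}$, at distance at least $r$ from each. By \eqref{back} it cannot meet either one while $\gamma$ is in the tube. Then \eqref{barrier} and \eqref{coarse} show that $\gamma$ stays in the tube, and that $d_t(\gamma,X)\le2r+2W\le r_{j+1}$. Induction on $j$ proves (i), with $C_\eta=A(4C_1L^2)^{T/\delta}$.

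\smallskip\emph{Step 7. Proof of {\rm(ii)} and {\rm(iii)}.}
For each $x\in\Omega$, along a subsequence $X^\e$ converges uniformly and $\alpha^\e$ converges weakly. The subdifferential is upper semicontinuous with convex values, so the limit is a solution by Mazur's lemma.

Fix $\kappa$ and require in addition that $8\kappa\delta<1/A$. Let $x$ be good, let $X^*$ be any solution from $x$, and let $\gamma$ be as in (iii). Suppose that $d_{t_j}(\gamma,X)\le r_j$. As long as $\int_{t_j}^t|e|\le W/A$, both $\gamma$ and $X^*$ are within $4W$ of $X$ in the distance $d_t$, by \eqref{induct}. Hence $\int_{t_j}^t|e|\le8\kappa\delta W<W/A$. By continuity this holds on all of $I_j$, and induction gives $d_T(\gamma,X^*)\le2C_\eta\e$.

The points that are good for infinitely many $\e=1/k$ form a set of measure at least $|\Omega|-\eta$. At these points the two pairs coincide. Letting $\eta\to0$, and then $\kappa\to\infty$ through the integers, proves (iii) and the uniqueness in (ii).

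Uniqueness implies that the whole family $X^\e$ converges to $X^*$ for a.e.\ $x$. The second bound in \eqref{volume} then passes to $X^*$. For each $t$, the set of $y$ such that $\Phi_l(t,\cdot)$ is not differentiable at $p_l(t,y)$ is null, by Rademacher's theorem, (H2) and Fubini's theorem. So almost every trajectory avoids this set for a.e.\ $t$. At such times $\alpha^\e(t)\to\alpha^*(t)$ by upper semicontinuity.
\end{proof}

\section{Time-inconsistent Distribution-dependent Control Problem}\label{sec:control}

\subsection{Definition of Equilibrium}
The cost from the initial distribution $\rho$ at time $t$, evaluated with the preferences of time $\tau$, is
\begin{equation}\label{cost}
\BJ_{\tau,t}(\rho,\pi)=\int_t^T\Big[F_{\tau,s}(\rho P^\pi_{t,s})+h_{\tau,s}\,\rho P^\pi_{t,s}\Psi^\pi_s\Big]ds+G_\tau(\rho P^\pi_{t,T}).
\end{equation}
Throughout, $h$ is positive and continuous on $[0,T]^2$, with $h_{t,t}=1$. The functions $F,G$ and their gradients in $\rho$ are bounded, Borel in $s$, and continuous in $(\tau,\rho)$ uniformly in $s$.

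\begin{definition}\label{def}
Let $\pi'\oplus_{t+\e}\pi$ follow $\pi'$ before $t+\e$ and $\pi$ afterwards. A strategy $\pi$ is an \emph{equilibrium} if, for every $(t,i)\in[0,T)\times M$,
$$\liminf_{\e\to0^+}\ \inf_{\pi'}\frac{\BJ_{t,t}(\delta_i,\pi'\oplus_{t+\e}\pi)-\BJ_{t,t}(\delta_i,\pi)}\e\ge0.$$
\end{definition}

\begin{remark}
The cost (3.1) of \cite{MY}, under the separability condition (B1) there, has the form \eqref{cost} with
$$h=1,\qquad F_{\tau,s}(\rho)=\sum_i\rho(i)\bar f_{\tau,s}(i;\rho),\qquad G_\tau(\rho)=\sum_i\rho(i)g_\tau(i;\rho).$$
In \cite{MY} the distribution inside $\bar f$ and $g$ is frozen along a given curve when deviations are tested. As Example 3.3 there points out, the equilibrium then depends on how $G$ is written in terms of $g$. Definition \ref{def} follows \cite{BKM} and depends only on $F$ and $G$. A frozen problem is the special case in which $F$ and $G$ are linear. We return to the mean-field consistency condition in Section \ref{sec:mfg}.
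\end{remark}

Let $a^v_t(i)=(q_t^v(i,j))_{j\ne i}$, and let $a^\pi_t(i)$ be its average under $\pi_t(i)$. For $p\in\R^{m-1}$ define the Hamiltonian and the regret by
$$H_t(i,p)=\min_{v\in U}\big[\Psi_t(i,v)+a_t^v(i)\cdot p\big],\qquad
\varrho^\pi_t(i,p)=\Psi^\pi_t(i)+a^\pi_t(i)\cdot p-H_t(i,p)\ge0.$$
The function $H_t(i,\cdot)$ is concave and Lipschitz. Its superdifferential at $p$ is the convex hull of the vectors $a^v_t(i)$ of the minimizers. The marginal costs of the jumps are
$$p^\pi_t(i)=\big(\partial_{ij}\BJ_{t,t}(\delta_i,\pi)\big)_{j\ne i}.$$

\begin{lemma}\label{verify}
Under Assumption {\rm(A)} the following statements hold.

{\rm(a)} A strategy $\pi$ is an equilibrium if and only if $\varrho^\pi_t(i,p^\pi_t(i))=0$ for every $i$ and a.e.\ $t$.

{\rm(b)} Let $\pi^k$ be equilibria for costs $(F^k,G^k)$ whose gradients converge uniformly to those of $(F,G)$. Along a subsequence, $P^{\pi^k}\to P^\pi$ uniformly for an equilibrium $\pi$ of $(F,G)$.
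\end{lemma}

\begin{proof}
(a) Uniformly in $\pi'$,
$$\delta_iP^{\pi'}_{t,t+\e}=\delta_i+\int_t^{t+\e}\delta_iQ_s^{\pi'}ds+O(\e^2).$$
The gradient of $\BJ_{\tau,t}(\rho,\pi)$ in $\rho$ is continuous in $(\tau,t,\rho)$. Hence $\BJ_{t,t}(\delta_i,\pi'\oplus_{t+\e}\pi)$ equals a term independent of $\pi'$ plus
$$\int_t^{t+\e}\big[\Psi_s^{\pi'}(i)+a_s^{\pi'}(i)\cdot p^\pi_s(i)\big]ds+o(\e),$$
again uniformly in $\pi'$. By measurable selection of minimizers, the infimum in Definition \ref{def} is $-\e^{-1}\int_t^{t+\e}\varrho^\pi_s(i,p_s^\pi(i))ds+o(1)$. Lebesgue's differentiation theorem gives (a).

(b) By compactness of Young measures on $U$, a subsequence of $(Q^{\pi^k},\Psi^{\pi^k})$ converges weakly-$*$ to $(Q^\pi,\Psi^\pi)$ for some strategy $\pi$. By the Arzel\`a-Ascoli theorem and uniqueness for \eqref{dynamic}, the transition matrices converge uniformly. So do the marginal costs. The time integral of the regret passes to the limit, and (a) applies.
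\end{proof}

\subsection{The Equilibrium Equation}
Fix a finite-dimensional space $\cH\subset C([0,T])$ and integers $d,\ell\ge1$. Let $\cZ$ be the space of functions $Z_\tau(\rho)$ that are polynomials of degree at most $d$ on $\cP$ with coefficients in $\cH$. Let $\cC\subset\cZ$ be the closed cone of those that are concave in $\rho$ for every $\tau$.

\medskip\noindent{\bf Assumption (B)}
\begin{itemize}
\item[(B1)] For every $t$, we have $h_{\cdot,t}\in\cH$ and $F_{\cdot,t}\in\cC$.
\item[(B2)] The terminal cost is
$$G^x_\tau(\rho)=Z_\tau(\rho)+\Gamma_\tau(\rho\varphi),\qquad x=(Z,\varphi)\in\cC\times\R^{m\times\ell}.$$
Here $\Gamma_\tau:\R^\ell\to\R$ is a fixed concave function whose derivatives up to order three are jointly continuous in $\tau$ and its argument.
\end{itemize}

If $d=1$ then $\cC=\cZ$. If $d\ge2$ then $-h_{\tau,0}\sum_i\rho(i)^2$ is an interior point of $\cC$. In both cases ``almost every $x$'' refers to Lebesgue measure on $\cZ\times\R^{m\times\ell}$, with all other data fixed.

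\begin{example}\label{mv}
Let $h_{\tau,t}=\sum_{k}c_ke^{-r_k(t-\tau)}$ be a finite convex combination of exponentials, and let $\cH$ be spanned by the functions $e^{r_k\tau}$. Take $F_{\tau,t}(\rho)=h_{\tau,t}\,\rho f_t$ and
$$G_\tau(\rho)=\sum_kc_ke^{-r_k(T-\tau)}\rho z^k+\gamma h_{\tau,T}\mathrm{Var}_\rho(\varphi),\qquad z^k,\varphi\in\R^m,\quad\gamma\ge0.$$
Then (B) holds with $d=\ell=1$ and $\Gamma_\tau(y)=-\gamma h_{\tau,T}y^2$. Almost every $x$ means almost every $(z^1,z^2,\dots,\varphi)$. The classical mean-variance problem is the case of one exponential, with parameter $(z,\varphi)\in\R^{2m}$.
\end{example}

Under (B), formula \eqref{cost} reads $\BJ_{\tau,t}(\cdot,\pi)=G_\tau^{x(t)}$ with $x(t)=(Z^t,P^\pi_{t,T}\varphi)$. Here $Z^t$ is given by \eqref{cost} with $Z$ in place of $G$. It belongs to $\cC$, because $\rho\mapsto\rho P^\pi_{t,s}$ is linear.

For $a\in\R^{m-1}$ define a linear map $\cL_i(a)$ on $\cZ\times\R^{m\times\ell}$ as follows. It sends $Z$ to $\rho(i)\sum_{j\ne i}a_j\partial_{ij}Z$. It sends $\varphi$ to the matrix whose $i$th row is $\sum_{j\ne i}a_j(\varphi(j)-\varphi(i))$ and whose other rows vanish. Let $\chi_i(t)=(h_{\cdot,t}\,\rho(i),0)$. By \eqref{dynamic},
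\begin{equation}\label{state}
-\dot x(t)=(F_{\cdot,t},0)+\sum_i\Big[\cL_i(a^\pi_t(i))x(t)+\Psi_t^\pi(i)\chi_i(t)\Big],\qquad x(T)=x.
\end{equation}
Set
\begin{gather*}
p_i(t,x)=\big(\partial_{ij}G^x_t(\delta_i)\big)_{j\ne i},\qquad \Phi_i(t,p)=-H_t(i,p),\\
b(t,x)=(F_{\cdot,t},0)+\sum_iH_t(i,p_i(t,x))\chi_i(t),\\
B_i(t,x)\alpha=-\cL_i(\alpha)x+(\alpha\cdot p_i(t,x))\chi_i(t).
\end{gather*}
If the regret vanishes, then $\alpha_i=-a^\pi_t(i)$ belongs to $\partial\Phi_i(t,p_i)$ and
\begin{equation}\label{legendre}
\Psi_t^\pi(i)=H_t(i,p_i)-a_t^\pi(i)\cdot p_i.
\end{equation}
Thus every equilibrium gives a solution of \eqref{incl} in the reversed time $T-t$. This inclusion is the equilibrium HJ equation of our problem.

\begin{lemma}\label{structure}
Under Assumptions {\rm(A)} and {\rm(B)},
\begin{equation}\label{liouville}
\alpha\cdot Dp_i(t,x)B_i(t,x)\alpha=-\sum_{j,k\ne i}\alpha_j\alpha_k\,\partial_{ij}\partial_{ik}G^x_t(\delta_i).
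\end{equation}
Moreover, {\rm(H)} holds in reversed time for every compact $\Omega\subset\cC\times\R^{m\times\ell}$.
\end{lemma}

\begin{proof}
Since $h_{t,t}=1$, the derivative of $x\mapsto G^x_t(\rho)$ in the direction $B_i(t,x)\alpha$ is
$$-\rho(i)\sum_{j\ne i}\alpha_j\big[\partial_{ij}G_t^x(\rho)-\partial_{ij}G_t^x(\delta_i)\big].$$
The bracket vanishes at $\rho=\delta_i$. Applying $\partial_{ik}$ at that point gives \eqref{liouville}. The right side is nonnegative on $\cC\times\R^{m\times\ell}$.

Condition (H1) follows from (A) and (B), and (H2) holds with $E_i(t)w=\sum_{j\ne i}w_j\chi_j(t)$. A mollified trajectory solves \eqref{state} with the rates $-\nabla\Phi_i^\e$ and with $\Psi$ given by \eqref{legendre}. These rates are averages of admissible rates, so they are nonnegative and bounded. The resulting $\Psi$ is within $C\e$ of an average of admissible action costs. The trajectory is therefore again represented by \eqref{cost}, and it stays in a fixed compact subset of $\cC\times\R^{m\times\ell}$. This proves (H3).
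\end{proof}

\subsection{Existence, Uniqueness and Stability}
Call $\pi$ an \emph{$\e$-equilibrium} if there is a Borel function $\tilde p$ with
\begin{equation}\label{approx}
|\tilde p_t(i)-p^\pi_t(i)|\le\e\quad\text{for all }t,i,\qquad\int_0^T\sum_i\varrho_t^\pi(i,\tilde p_t(i))dt\le\e^2.
\end{equation}
We can now prove the main theorem.

\begin{theorem}\label{main}
Let Assumptions {\rm(A)} and {\rm(B)} hold, and let $T>0$ be arbitrary.

{\rm(i)} For almost every $x\in\cC\times\R^{m\times\ell}$ there is a unique equilibrium $\pi^*$, and it is pure.

{\rm(ii)} For every compact $\Omega\subset\cC\times\R^{m\times\ell}$ and every $\eta>0$ there are $C,\e_0>0$ with the following property. For each $\e\in(0,\e_0]$ and all $x\in\Omega$ outside a set of measure at most $\eta$, which may depend on $\e$, every $\e$-equilibrium $\pi$ satisfies
$$\int_0^T\big(|Q_t^\pi-Q_t^{\pi^*}|+|\Psi_t^\pi-\Psi_t^{\pi^*}|\big)dt\le C\e.$$
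\end{theorem}

\begin{proof}
(i) By Lemma \ref{structure}, Proposition \ref{stab}(ii) applies for almost every $x$. Along the solution $X^*$, each $H_t(i,\cdot)$ is differentiable at $p_i(t,X^*(t))$ for a.e.\ $t$. At such times all minimizers have the same rates, and hence the same action cost.

Let $\pi^*$ be a measurable selection of minimizers. Then $X^*$ solves the linear equation \eqref{state} for $\pi^*$, so $p^{\pi^*}_t(i)=p_i(t,X^*(t))$. By Lemma \ref{verify}(a), $\pi^*$ is an equilibrium. Any equilibrium gives a solution of \eqref{incl}, which must be $(X^*,\alpha^*)$. It is supported on the same minimizers. It is therefore pure and has the same $(Q,\Psi)$ as $\pi^*$.

(ii) Let $\pi$ satisfy \eqref{approx} with $\e\le1$. Fix $(t,i)$ and abbreviate $a=a^\pi_t(i)$, $H=H_t(i,\cdot)$, $p=p^\pi_t(i)$ and $\varrho=\varrho^\pi_t(i,\tilde p)$. Let $\tilde a$ be the projection of $a$ onto the convex hull of the supergradients of $H$ at points within $\e$ of $\tilde p$. It is measurable in $t$.

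If $a\ne\tilde a$, put $u=(a-\tilde a)/|a-\tilde a|$ and take a supergradient $a'$ at $\tilde p-\e u$. Then $a'\cdot u\le a\cdot u-|a-\tilde a|$, while
$$H(\tilde p)-\e a'\cdot u\le H(\tilde p-\e u)\le H(\tilde p)+\varrho-\e a\cdot u.$$
Consequently
$$|a-\tilde a|\le\varrho/\e,\qquad \Psi^\pi_t(i)=H(p)-\tilde a\cdot p+O(\e+\varrho/\e).$$
The solution of \eqref{state}, together with $\alpha_i=-\tilde a$, is thus a $C'\e$-solution of \eqref{incl}, where $C'$ depends only on the data and $\Omega$. So is $(X^*,\alpha^*)$. Apply Proposition \ref{stab}(i) to both, and use the last display and \eqref{legendre}.
\end{proof}

\begin{remark}
Part (ii) applies to two standard approximations.

(1) Take a time grid of mesh $\Delta$. Working backward, use on $[t_k,t_{k+1})$ any minimizer for the already computed vector $p^\pi_{t_{k+1}}(i)$. If $\nabla\Gamma$ and the elements of $\cH$ are locally Lipschitz in $\tau$, the result is an $O(\Delta)$-equilibrium. In the sense of (ii) its error is $O(\Delta)$, however ties are broken.

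(2) Let $U$ be finite and suppose that $\pi_t(i)$ is proportional to $\exp(-[\Psi_t(i,v)+a^v_t(i)\cdot p_t^\pi(i)]/\lambda)$. Its regret is at most $\lambda\log(\#U)$, so its error is $O(\sqrt\lambda)$ in the same sense.
\end{remark}

\subsection{General Discounting}
Hyperbolic discounting does not satisfy (B1). We now allow any sufficiently smooth dependence on $\tau$, for running costs that are linear in the distribution. Fix an integer $K\ge0$.

\medskip\noindent{\bf Assumption (C)} We have $F_{\tau,t}(\rho)=\rho f_{\tau,t}$ and $G_\tau(\rho)=\rho(g_\tau+\zeta_\tau)+\Gamma_\tau(\rho\varphi)$, with $\Gamma$ as in (B2). The functions $h,f,g$ have bounded derivatives in $\tau$ up to order $K+2$. The perturbation is
$$\zeta_\tau=\sum_{k=0}^K\frac{(\tau-T)^k}{k!}z_k+\Sigma\int_T^\tau\frac{(\tau-s)^K}{K!}\beta_s\,ds,$$
where $z_k\in\R^m$, $\Sigma\in\R^{m\times m}$, and $s\mapsto\beta_{T-s}$ is a standard Brownian path in $\R^m$.
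\medskip

The path $\beta$ is drawn once and is known to every self. Only the values of $h$ for $\tau\le t$ affect the equilibria, so a discount function may be extended smoothly to $\tau>t$. If $(z,\Sigma)$ has a positive density, the law of $\zeta$ has full support in $C^K([0,T],\R^m)$, and it does not depend on the control problem.

\begin{theorem}\label{general}
Under Assumptions {\rm(A)} and {\rm(C)}, for Lebesgue-a.e.\ $(z_0,\dots,z_K,\Sigma,\varphi)$ and Wiener-a.e.\ $\beta$ there is a unique equilibrium, and it is pure.
\end{theorem}

\begin{proof}
We may assume that $\Sigma$ is invertible. For a strategy $\pi$ let
$$\Theta_{\tau,t}=\int_t^TP^\pi_{t,s}(f_{\tau,s}+h_{\tau,s}\Psi_s^\pi)ds+P^\pi_{t,T}g_\tau,\qquad
y^k_t=\partial_\tau^k\big(\Theta_{\tau,t}+P^\pi_{t,T}\zeta_\tau\big)\big|_{\tau=t}.$$
Put $\Sigma^t=P^\pi_{t,T}\Sigma$ and $\varphi^t=P^\pi_{t,T}\varphi$. For $0\le k\le K$,
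\begin{equation}\label{jets}
\begin{gathered}
-\dot y^k_t=Q^\pi_ty_t^k+(\partial_\tau^kf)_{t,t}+(\partial_\tau^kh)_{t,t}\Psi_t^\pi-y_t^{k+1},\\
-\dot\Sigma^t=Q^\pi_t\Sigma^t,\qquad-\dot\varphi^t=Q_t^\pi\varphi^t.
\end{gathered}
\end{equation}
With $c=\partial_\tau^{K+1}g_\tau|_{\tau=T}$, the last derivative is
$$y^{K+1}_t=c+\Sigma^t(\beta_t+N_t^\pi),\qquad N^\pi_t=(\Sigma^t)^{-1}\big(\partial_\tau^{K+1}\Theta_{\tau,t}|_{\tau=t}-c\big).$$
The function $N^\pi$ does not involve $\beta$, vanishes at $T$, and is Lipschitz uniformly in $\pi$. By \eqref{dynamic} and Gronwall's inequality,
\begin{equation}\label{memory}
|N_t^\pi-N_t^{\pi'}|\le C\int_t^T\big(|Q_s^\pi-Q_s^{\pi'}|+|\Psi^\pi_s-\Psi_s^{\pi'}|\big)ds.
\end{equation}

Fix a continuous path $w$, and close the system \eqref{jets} by setting $y_t^{K+1}=c+\Sigma^tw_t$. With \eqref{legendre} it becomes an inclusion \eqref{incl} for $x=(y^0,\dots,y^K,\Sigma,\varphi)$. The marginal costs are the derivatives of $\rho y^0+\Gamma_t(\rho\varphi)$ at the points $\delta_i$. They involve only $(y^0,\varphi)$, and the control enters these two equations as it does in \eqref{state}. Hence the computation giving \eqref{liouville} applies, and $Dp_iB_i\ge0$ everywhere. Translations of $y^0$ give (H2). The mollified trajectories solve linear equations with bounded coefficients. Thus (H) holds for every compact $\Omega$.

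For each $w$, statements (ii) and (iii) of Proposition \ref{stab} hold for a.e.\ $x$. The pairs $(x,w)$ at which uniqueness, differentiability or (iii) fails form the projection of a Borel set in a Polish space. This set is analytic, so Fubini's theorem applies. For a.e.\ $x$, which we now fix, both statements therefore hold for Wiener-a.e.\ $w$.

Let $\pi(w)$ be a pure strategy realizing the solution, chosen as in the proof of Theorem \ref{main}. Its rates and action costs are a.e.\ limits of the mollified ones, which at time $t$ are measurable functions of $w|_{[t,T]}$. So $N^{\pi(w)}$ is adapted in reversed time, and it has a bounded derivative. By Girsanov's theorem, the law of
$$\beta(w)=w-N^{\pi(w)}$$
is equivalent to Wiener measure. Almost every $\beta$ is therefore equal to $\beta(w)$ for some $w$ at which (ii) and (iii) hold.

For such a $\beta$ we have $\beta+N^{\pi(w)}=w$. The trajectory \eqref{jets} of $\pi(w)$ is then the solution of the closed system, and $\pi(w)$ is an equilibrium by Lemma \ref{verify}(a). Any equilibrium $\pi$ gives a $0$-pair of the closed system whose residual has size $|\Sigma^t(N_t^\pi-N_t^{\pi(w)})|$. By \eqref{memory} and \eqref{legendre}, Proposition \ref{stab}(iii) applies to this pair. So it is the same solution, and we conclude as in Theorem \ref{main}.
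\end{proof}

\subsection{Necessity of Concavity}
Consider the following chain. Let $M=\{1,2\}$, $U=\{0,1\}$ and $q^v(1,2)=v$, and let state $2$ be absorbing. Take
$$h=1,\qquad\Psi=0,\qquad F(\rho)=c\rho(1),\qquad G(\rho)=\rho z+\Gamma(\rho\varphi).$$
Write $G$ as a function $\hat G$ of $\rho(2)$. Put $\theta=P^\pi_{t,T}(1,2)$ and $w=c\int_t^TP^\pi_{t,s}(1,1)ds$. The marginal cost at state $1$ is $p=(1-\theta)\hat G'(\theta)-w$.

Let $a\in[0,1]$ be the jump rate used. In the time $s=T-t$ we have $\dot\theta=a(1-\theta)$ and $\dot w=c-aw$, so
\begin{equation}\label{two}
\dot p=a\big[(1-\theta)^2\hat G''(\theta)-p\big]-c,\qquad p(0)=\hat G'(0).
\end{equation}
A strategy is an equilibrium exactly when $a=0$ a.e.\ on $\{p>0\}$ and $a=1$ a.e.\ on $\{p<0\}$.

\begin{theorem}\label{converse}
Let $\Gamma\in C^3(\R^\ell)$, $h=1$ and $T>0$. The following are equivalent.

{\rm(a)} $\Gamma$ is concave.

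{\rm(b)} For every chain satisfying {\rm(A)} and every running cost $F(\rho)=\rho f$, the problem with terminal cost $\rho z+\Gamma(\rho\varphi)$ has a pure equilibrium for almost every $(z,\varphi)$.

If {\rm(a)} fails, then for a suitable $c$ the chain above has no pure equilibrium for a nonempty open set of $(z,\varphi)$.
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that (a) implies (b). If (a) fails, choose $y,u$ with $\kappa=u\cdot D^2\Gamma(y)u>0$. Take $\varphi(1)=y$, $\varphi(2)=y+u$ and $c=\kappa/2$, and choose $z$ so that $\hat G'(0)=0$.

There are $s_0\in(0,T]$ and a neighborhood of $(z,\varphi)$ on which the bracket in \eqref{two} lies in $[3\kappa/4,5\kappa/4]$ for $s\le s_0$, under every strategy. Shrink the neighborhood so that $|p(0)|<\kappa s_0/8$. In an equilibrium, $|p|$ decreases on $[0,s_0]$ at rate at least $\kappa/4$ whenever $p\ne0$. Thus $p=0$ on $[s_0/2,s_0]$. There \eqref{two} forces $2/5\le a\le2/3$ a.e., so the equilibrium is not pure.
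\end{proof}

\begin{example}
The null set in Theorem \ref{main} cannot be removed, even for a mean-variance cost. In the same chain take $c=-1$ and $\hat G(\theta)=\theta(1-\theta)-\theta$, the variance minus the mean of the indicator of state $2$. The choice $a\equiv0$ gives $p=s$. The choice $a\equiv1$ gives $p=(1-e^{-s})(1-2e^{-s})$. Both are equilibria when $T\le\log2$.
\end{example}

\section{Time-inconsistent Games}\label{sec:game}

\subsection{The $N$-player Game}
Let $N$ players observe and control one finite chain with rates $\sum_{k=1}^Nq_t^{k,v_k}(i,j)$, where player $k$ chooses $v_k$. Player $k$ has a cost \eqref{cost} with its own data $\Psi^k,h^k,F^k,\Gamma^k$ and terminal parameter $x^k$. The action cost $\Psi^k$ depends only on the time, the state and $v_k$. A profile of strategies is an \emph{equilibrium} if each one satisfies Definition \ref{def} when the others are fixed.

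This includes $N$ players who each control one coordinate of $M^N$ and whose costs depend on the empirical measure of the others. That is the model of \cite[Section 4]{MY}, except that our players observe all coordinates.

\begin{theorem}\label{game}
If the data of each player satisfy {\rm(A)} and {\rm(B)}, then for almost every $(x^1,\dots,x^N)$ the game has a unique equilibrium, and every strategy in it is pure.
\end{theorem}

\begin{proof}
The rates of the other players add to the Hamiltonian of player $k$ a term that does not depend on $v_k$. Lemma \ref{verify}(a) therefore holds for this player with the Hamiltonian built from $q^k$ and $\Psi^k$. Each $x^k(t)$ solves \eqref{state} with the total rates and with its own costs. We obtain \eqref{incl} for $(x^1,\dots,x^N)$, with $l=(k,i)$.

The $k'$th component of $B_{(k,i)}\alpha$ is $-\cL_i(\alpha)x^{k'}$ for $k'\ne k$, and the $k$th component is as in the one-player problem. Since $p_{(k,i)}$ depends only on $x^k$, identity \eqref{liouville} is unchanged. The rest of the proof of Lemma \ref{structure} applies to each component. Assumption (H) places no condition on $Dp_lB_{l'}$ for $l\ne l'$, so it holds. The proof of Theorem \ref{main}(i) now gives the result.
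\end{proof}

Exactly symmetric terminal costs form a null set, so Theorem \ref{game} makes no claim about them.

\subsection{The Infinite-player Mean-field Game}\label{sec:mfg}
Consider a continuum of players, each controlling a chain that satisfies (A) and has initial distribution $\rho_0$. Their types $x\in\cC\times\R^{m\times\ell}$ have a probability distribution $\Lambda$. Given a population curve $\nu\in C([0,T],\cP)$, type $x$ has running cost $F_{\tau,t}(\cdot\,;\nu_t)$ and terminal cost $G^x+\bar Z(\nu_T)$.

A \emph{mean-field equilibrium} is a curve $\nu$, together with equilibria $\pi^x$ of these problems for $\Lambda$-a.e.\ $x$, such that $x\mapsto P^{\pi^x}$ is measurable and
\begin{equation}\label{consistent}
\nu_t=\int\rho_0P^{\pi^x}_{0,t}\,\Lambda(dx),\qquad0\le t\le T.
\end{equation}
For linear costs and a single type, this is the two-step notion of \cite{MY}. In the spirit of Harsanyi \cite{Har}, diffuse preferences can take the place of a regular minimizer.

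\begin{theorem}\label{mfg}
Let $h$ and $\Gamma$ be as in {\rm(B)}, and let $(t,\mu)\mapsto F_{\cdot,t}(\cdot\,;\mu)$ and $\mu\mapsto\bar Z(\mu)$ be continuous maps into $\cC$. Suppose that $\Lambda$ has a Lebesgue density. Then a mean-field equilibrium exists for every $T$ and $\rho_0$. In every mean-field equilibrium, $\Lambda$-almost every type uses a pure strategy, which is its only equilibrium against the population curve.
\end{theorem}

\begin{proof}
Translations preserve null sets. Theorem \ref{main} thus shows that, for \emph{every} curve $\nu$, almost every type has a unique equilibrium and that it is pure. This proves the last assertion.

On the set of these types, $x\mapsto P^{\pi^x}$ is continuous by Lemma \ref{verify}(b) and uniqueness. The right side of \eqref{consistent} therefore defines a single curve $\mathcal S(\nu)$. Its Lipschitz constant has a bound that depends only on the rates.

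Let $\nu^k\to\nu$ uniformly, and discard the countably many corresponding null sets of types. By Lemma \ref{verify}(b) and uniqueness, the transition matrices of each remaining type converge uniformly. Dominated convergence gives $\mathcal S(\nu^k)\to\mathcal S(\nu)$. So $\mathcal S$ is a continuous map of a compact convex set of Lipschitz curves into itself, and Schauder's theorem gives a fixed point.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
For the concave costs treated here, a regular minimizer of the Hamiltonian is not needed outside a null set of terminal costs. The equilibrium is unique and pure on every finite horizon. In the finite-rank case, discretized and smoothed equilibria converge to it in measure. For terminal costs given by a smooth function of moments, concavity of that function is also necessary for pure equilibria to exist generically on every chain.

Several questions remain. Our perturbations vary the dependence of the terminal cost on $\tau$. We have not shown that varying only $z$ in a terminal cost $h_{\tau,T}\,\rho z$ is enough for a general discount. We have not treated non-polynomial running costs, and Theorem \ref{mfg} does not assert that the population curve is unique. Finally, the constants in Proposition \ref{stab} depend on the dimension, so countable state spaces need a further idea.

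\end{document}
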